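# A Short Proof of the Guha–Khuller Bound for Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and Khuller showed that a minimum connected dominating set in a connected, unweighted graph of maximum degree $\Delta$ can be approximated in polynomial time within a factor of $\ln\Delta+3$. They also reported Berman's sharper factor $H(\Delta)+2$, where $H$ is the harmonic function. We prove the sharper bound in two paragraphs, even when the comparison is with a dominating set that need not be connected. The algorithm grows a rooted forest and looks only at the roots. The same argument gives the bound for the original algorithm of Guha and Khuller. We also give a second short proof, by local search, that has no connecting phase.

## 1 Introduction

A set $S$ of vertices *dominates* a graph if every vertex outside $S$ has a neighbor in $S$. It is a *connected dominating set* (CDS) if it also induces a connected subgraph. We want a CDS with as few vertices as possible.

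The main theorem of Guha and Khuller [5, Theorem 3.2] gives the approximation factor $\ln\Delta+3$ for a two-phase greedy algorithm. Their proof colors the vertices with three colors and counts "pieces", which are undominated vertices and components of the chosen set. Two structural arguments show that the first phase dominates the graph and that the second can connect the result. A recurrence for the number of pieces is then solved, and the last iterations are counted separately.

Ruan et al. [14] obtain the factor $\ln\Delta+2$ with a single phase. Their proof also needs a case analysis to show progress, a recurrence, and a separate count of the last iterations. In addition it uses a submodularity lemma and a connected ordering of the optimal solution (see [16, Section 4] for an account).

### 1.1 Our Results

In Section 2 we show how to find, in any connected unweighted graph, a CDS at most $H(\Delta)+2\le\ln\Delta+3$ times as large as a minimum dominating set. This is the proof we offer as the simplest. It needs no colors, structural lemmas, submodularity or recurrence, and it relies on no cited result.

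The simplification comes from building a spanning tree in place of a vertex set. The non-leaves of a spanning tree are automatically connected and dominating, so we never examine the subgraph induced by the chosen vertices. We only have to give each vertex a parent. This is a set cover problem with one restriction: a vertex cannot become the parent of the root of its own tree.

The theorem in [5] is stated for a particular algorithm. In Section 3 we check that our argument covers that algorithm too. In Section 4 we prove the bound once more, by local search. Section 2 depends on neither.

The factor itself is not new. Guha and Khuller attribute $H(\Delta)+2$ to a personal communication of Berman. We have not seen his proof, and Section 3 may overlap with it. We do not reprove the later, smaller factors of [14] and [3], which are measured against the connected optimum.

### 1.2 Preliminaries

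Let $G=(V,E)$ be a simple connected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. We assume $n\ge3$, since otherwise any single vertex is an optimal solution. The vertices of degree at least two in any spanning tree then form a CDS.

The closed neighborhood $N[v]$ consists of $v$ and its neighbors. Let $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$, and recall that $H(\Delta)\le\ln\Delta+1$. We write $OPT$ for a minimum CDS and $OPT_{DS}$ for a minimum dominating set, so $|OPT_{DS}|\le|OPT|$.

Each proof assigns a *charge* $p(w)\ge0$ to every vertex $w$. We write $p(X)$ for the total charge on a set $X$. The closed neighborhoods of the vertices in $OPT_{DS}$ cover $V$, so

$$p(V)\le |OPT_{DS}|\cdot\max_{x\in V}p(N[x]). \tag{1}$$

### 1.3 Earlier Ideas

The charging scheme is the classical one for greedy set cover [7, 11, 2], which Guha and Khuller use for their weaker factor $2(1+H(\Delta))$. The plan of merging greedily, and then paying two vertices for each remaining merge, is also from [5]. Khuller and Yang [8] analyze local greedy algorithms for CDS by charging, and to our recollection they too set aside one vertex per component.

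Alon [1] and Li and Zhou [9] use one representative per component to connect a given dominating set, and a similar device appears for directed graphs in [10]. For the maximum leaf problem, Lu and Ravi [12] grow a forest and then complete it to a spanning tree, and Fernandes and Lintzmayer [4] grow forests in acyclic digraphs by attaching parentless vertices. Our observation is that counting roots can replace all of the bookkeeping in [5], at no loss in the bound.

## 2 Algorithm A

We maintain a spanning forest $F$ of rooted trees. At the start $F$ has no edges, and every vertex is a root.

**Step 1.** While some closed neighborhood contains at least two roots, choose a vertex $v$ with the most roots in $N[v]$. Make each of these roots a child of $v$, except the root of the tree containing $v$ if it is among them. We say that $v$ *adopts* its new children.

**Step 2.** Extend $F$ arbitrarily to a spanning tree $T$ of $G$. Output the vertices of degree at least two in $T$.

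**Theorem 2.1** *On a connected graph with $n\ge3$, Algorithm A finds in polynomial time a connected dominating set of size at most $(H(\Delta)+2)\cdot|OPT_{DS}|-2$. In particular, its size is at most $(\ln\Delta+3)\cdot|OPT|$.*

*Proof:* Each iteration hangs one or more other trees below $v$, so $F$ remains a rooted forest and there are fewer than $n$ iterations. Suppose there are $s$ iterations and $k$ roots remain. An output vertex either has a child in $F$ or is an end of one of the $k-1$ edges added in Step 2. So the output is a CDS of size at most $s+2k-2$. When an iteration adopts $g$ roots, charge each of them $1/g$. Charge each of the $k$ remaining roots $2$. Every vertex is charged once, and $p(V)=s+2k$.

Fix a vertex $x$. List $N[x]$ as $w_0,w_1,\dots,w_d$, where $d\le\Delta$, in non-increasing order of the time for which they remain roots. Clearly $p(w_0)\le2$. Let $j\ge1$. As long as $w_j$ is a root, $N[x]$ contains the $j+1$ roots $w_0,\dots,w_j$. So Step 1 cannot stop before $w_j$ is adopted, and by the greedy choice, the iteration that adopts $w_j$ adopts at least $j$ roots. Thus $p(w_j)\le1/j$. Summing gives $p(N[x])\le2+H(\Delta)$, and (1) completes the proof. □

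**Implementation Issues:** An iteration can be carried out from scratch in $O(m)$ time, for a total of $O(mn)$. To do better, keep the vertices $v$ in buckets according to the number of roots in $N[v]$. These numbers only decrease, and each vertex is adopted at most once, so the buckets cost $O(m)$ in all. No vertex is chosen twice, so scanning the chosen neighborhoods also costs $O(m)$, as does Step 2. Keeping track of the root of each tree takes a further $O(n)$ union-find operations.

## 3 The Algorithm of Guha and Khuller

We recall Algorithm II of [5]. All vertices start white. *Picking* a vertex makes it black and turns its white neighbors gray. The *pieces* are the single white vertices and the components of the subgraph induced by the black vertices.

The first phase repeatedly picks a vertex that lowers the number of pieces the most, and it stops when no pick lowers that number. The second phase repeatedly joins two black components by picking at most two vertices, until one component is left. The output is the black set.

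To apply the proof of Theorem 2.1, we only have to say what the roots are.

**Theorem 3.1** *On a connected graph with $n\ge3$, this algorithm finds a connected dominating set of size at most $(H(\Delta)+2)\cdot|OPT_{DS}|-2$, however ties are broken.*

*Proof:* We keep one root in each piece, so that initially every vertex is a root. Picking a non-black vertex $v$ replaces the pieces that meet $N[v]$, say $g+1$ of them, by a single piece. One of their roots lies in the new piece: $v$ itself if $v$ was white, and otherwise the root of a black component adjacent to $v$. Keep this root, discard the other $g$, and charge each of those $1/g$. Charge $2$ to each root that survives the first phase. If that phase makes $s$ picks and leaves $k$ pieces, then $p(V)=s+2k$.

Suppose that $N[x]$ contains $j+1\ge2$ roots at some moment of the first phase. Then $x$ is not black, because the closed neighborhood of a black vertex meets only one piece. Picking $x$ would lower the number of pieces by at least $j$. So the phase continues, and its next pick discards at least $j$ roots. The second paragraph of the proof of Theorem 2.1 now applies with "discard" in place of "adopt". It gives $s+2k\le(H(\Delta)+2)\cdot|OPT_{DS}|$.

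It remains to check that the algorithm finishes with at most $2(k-1)$ further picks. No white vertex $w$ survives the first phase. Indeed, a neighbor $v$ of $w$ would be white or gray, so $N[v]$ would meet both $\{w\}$ and another piece. Hence the black set dominates $G$ and has $k$ components.

While there are at least two black components, assign each vertex $y$ to one that meets $N[y]$. Black vertices are necessarily assigned to their own components. As $G$ is connected, some edge has its ends assigned to different components, and making both ends black joins them. So the second phase can always proceed, and it takes at most $k-1$ rounds. □

## 4 Algorithm B

We can dispense with the connecting phase by maintaining a spanning tree throughout. The potential below is Rosenthal's [13]. The way we use it is taken from the set cover algorithm of Gupta, Lee and Li [6], who build on Traub and Zenklusen [15]. What we add is an exchange step that preserves a spanning tree.

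Fix a vertex $r$, and let $T$ be a spanning tree rooted at $r$. Let $c(x)$ be the number of children of $x$. The set $S(T)=\{x:c(x)>0\}$ is a CDS. Put $p(r)=0$, and put $p(w)=1/c(x)$ if $w$ has parent $x$. Then $p(V)=|S(T)|$.

The algorithm starts from any such tree.

**Step 1.** While some vertex $v$ has $p(N[v])>H(\Delta)+2$, let $u$ be a vertex of $N[v]$ of least depth in $T$. Delete the edge from each vertex of $N[v]\setminus\{u\}$ to its parent, insert all edges of $G$ at $v$, and recompute the charges.

**Step 2.** Output $S(T)$.

**Lemma 4.1** *Each iteration produces a spanning tree and lowers $\Phi=\sum_{x\in V}H(c(x))$ by more than $1/\Delta$.*

*Proof:* The tree path from $r$ to $u$ meets $N[v]$ only in $u$, so it survives the deletions. Every other vertex of $N[v]$ becomes the top of a component of its own. Each component therefore contains exactly one vertex of $N[v]$, and the star at $v$ joins the components into a spanning tree. In this tree, $v$ has parent $u$ if $v\ne u$, the vertices of $N[v]\setminus\{u,v\}$ have parent $v$, and all other parents are unchanged.

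Perform the deletions one at a time. Detaching $w$ lowers $\Phi$ by the reciprocal of its parent's current number of children, which is at least $p(w)$. Since $p(u)\le1$, the deletions lower $\Phi$ by at least $p(N[v])-1>H(\Delta)+1$.

Giving $t$ new children to a vertex raises $\Phi$ by at most $H(t)$. So the insertions raise $\Phi$ by at most $H(\Delta-1)+1$ if $v\ne u$, and by at most $H(\Delta)\le H(\Delta-1)+1$ if $v=u$. The net decrease exceeds $H(\Delta)-H(\Delta-1)=1/\Delta$. □

**Theorem 4.2** *On a connected graph with $n\ge3$, Algorithm B finds in polynomial time a connected dominating set of size at most $(H(\Delta)+2)\cdot|OPT_{DS}|$.*

*Proof:* We have $0\le\Phi\le\sum_x c(x)=n-1$, so there are fewer than $n\Delta$ iterations. Each takes polynomial time, since the charges and the threshold are rationals with common denominator $\Delta!$. When the algorithm stops, $p(N[v])\le H(\Delta)+2$ for every $v$. Now apply (1). □
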